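\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{Hidden Convexity and Exact Recovery\\
for Functions of the Support\\ under Polynomial Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse vectors, low rank tensors and short sums of points of a polynomial curve are all images, under a polynomial map, of few active parameters. Such sets can be arbitrarily curved and singular, and their convex surrogates have mostly been analyzed one model at a time. We show that a good convex surrogate always exists. Given a polynomial map $\psi$ of degree $D$ into $\RR^n$ and a set function $F$ satisfying Kraft's inequality, there is a norm whose minimization recovers any fixed vector $\psi(z)$, exactly and with high probability, from $O\bigl(F(\supp z)+(k+1)^6\log(2nD)\bigr)$ Gaussian measurements, where $k$ is the size of the support of $z$. The bound involves no curvature, incoherence or condition number. For some maps, every convex regularizer needs order $k\log D$ measurements. Ours is an existence result, with no claim that the norm is efficiently computable. The proof bounds the curvature of algebraic manifolds by the Hessian of a convex function with a singly exponential Lipschitz constant. It also shows that every Lipschitz semialgebraic function on $\RR^k$ is a difference of two Lipschitz convex functions.
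\end{abstract}

\noindent{\bf Key words}: support of a vector, hidden convexity, exact recovery, polynomial map, semialgebraic function, difference of convex functions, Monge--Amp\`ere measure.

\section{Introduction}

A function of the support assigns to a vector a value that depends only on the positions of its nonzero entries. Chancelier and De Lara \cite{CDL} showed that, for suitable source norms, every nondecreasing finite-valued function of this kind agrees on the unit sphere with a convex function. They deduced variational formulas and lower bounds by ratios of norms, which they proposed as a source of sparsity inducing terms.

Agreement on the sphere does not by itself give recovery from few measurements. For that, the convex function needs a large subdifferential at the unknown vector. The Euclidean $k$-support norm, for instance, equals one on all $k$-sparse unit vectors, but it is differentiable at the basis vectors when $k\ge2$. We therefore ask which nonconvex models have a hidden convexity strong enough for recovery. The question is hardest when sparse parameters act nonlinearly, as for tensor rank or for sparsity in a continuous dictionary.

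Nonconvex decoding of such models is well understood. An algebraic model with $k$ parameters is identifiable from about $k$ measurements \cite{BGMV}. Covering numbers and stable embeddings are studied in \cite{ZK} for polynomial images and in \cite{BW} for manifolds of bounded reach. On the convex side, the framework of \cite{CRPW,ALMT} evaluates a given regularizer. The bounds of \cite{RRN} for unions of subspaces depend on condition numbers. Sums of standard norms are far from optimal for sparse low rank matrices \cite{OJFEH} and for tensors \cite{MHWG}, and the sharper analysis of \cite{ROV} concerns rank one atoms. The search for the best convex regularizer of a general model is formulated in \cite{TGV}. We know of no published bound for exact convex recovery that holds for all polynomial models and depends only on dimensions and degree. We prove such a bound, polynomial in the number of active parameters and logarithmic in the degree and the ambient dimension.

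In Sect.~\ref{s:main}, we define the models and the Gaussian cost of a norm, and we state the main theorems. In Sect.~\ref{s:proof}, we dominate the curvature of algebraic manifolds by convex functions, derive a B\'ezout-type inequality for convex functions restricted to such manifolds, and construct the norm. In Sect.~\ref{s:cons}, we obtain the decomposition of Lipschitz semialgebraic functions, the recovery guarantees and a lower bound. Open questions are in Sect.~\ref{s:concl}. Appendix~\ref{a:known} states the published results that we use, and Appendix~\ref{a:type} checks elementary facts.

\section{Norms adapted to polynomial images of sparse vectors}
\label{s:main}

We describe the models in \S\ref{ss:models}, recall how the quality of a norm is measured in \S\ref{ss:cost}, and state our results in \S\ref{ss:thm}.

We write $|\cdot|$ for the Euclidean norm (the Frobenius norm for matrices), $|\cdot|_\infty$ for the largest absolute entry, and $\#$ for cardinality. The vector $g$ is standard Gaussian, with law $\gamma$. The letter $C$ denotes absolute constants.

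\subsection{Supports and polynomial maps}
\label{ss:models}

Let $V=\{1,\dots,d\}$ and $\supp z=\{i\in V: z_i\ne0\}$ for $z\in\RR^d$. A polynomial map $\psi:\RR^d\to\RR^n$ defines the closed cones
\[
\Sigma_K=\overline{\{t\psi(z): t\in\RR,\ \supp z\subset K\}},\qquad K\subset V .
\]
When $\psi$ is the identity, these are the level sets of the support mapping in \cite{CDL}. As in \cite{HZM}, we weigh supports by a set function $F:2^V\to[0,+\infty]$ that satisfies Kraft's inequality
\begin{equation}\label{kraft}
\sum_{K\subset V}e^{-F(K)}\le1 .
\end{equation}
Every finite-valued set function satisfies \eqref{kraft} once a constant is added to it. A model without sparsity corresponds to $F(V)=0$ and $F=+\infty$ elsewhere.

\subsection{The Gaussian cost of a norm}
\label{ss:cost}

\begin{definition}
The \emph{Gaussian cost} of a norm $R$ on $\RR^n$ at $x$ is
\[
\cost_R(x)=\EE\,\dist\bigl(g,\partial R(x)\bigr)^2 .
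\]
\end{definition}

This standard quantity controls the number of Gaussian measurements from which minimizing $R$ recovers $x$ \cite{CRPW,ALMT}; see \S\ref{ss:rec}. The function $\cost_R$ is even and $0$-homogeneous. It is lower semicontinuous, by Fatou's lemma and because $\partial R$ is bounded with closed graph. All subgradients $y$ at $x\neq0$ satisfy $\ip yx=R(x)$, so that $\cost_R(x)\ge1+R(x)^2/|x|^2$. A bound on $\cost_R$ thus strengthens a bound on a ratio of norms.

\subsection{Existence of a norm with small Gaussian cost}
\label{ss:thm}

\begin{theorem}\label{t:main}
Let $\psi:\RR^d\to\RR^n$ be a polynomial map of degree at most $D$, where $D\ge1$, and let $F$ satisfy \eqref{kraft}. There is a norm $R$ on $\RR^n$ such that
\[
\cost_R(x)\le 2F(K)+C(\#K+1)^6\log(2nD),\qquad\forall K\subset V,\ \forall x\in\Sigma_K .
\]
\end{theorem}

The coefficients of $\psi$ do not enter the bound. It holds at singular points of $\Sigma_K$, and at points reached only with unbounded parameters. There is a companion statement for models given by equations.

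\begin{theorem}\label{t:var}
Let $Z\subset\CC^n$ be an algebraic set whose irreducible components have dimension at most $k$ and degrees summing to at most $D$, where $D\ge1$. There is a norm $R$ on $\RR^n$ such that $\cost_R(x)\le C(k+1)^6\log(2nD)$ for all $x\in Z\cap\RR^n$.
\end{theorem}

Both theorems are proved in \S\ref{ss:proof}.

\section{Convex domination of the curvature of algebraic manifolds}
\label{s:proof}

We will obtain the dual ball of $R$ from a Euclidean ball by deleting caps whose Gaussian measure is small compared with their shadow on a tangent space of the model. The difficulty is to show that something remains. In \S\ref{ss:def} and \S\ref{ss:dom}, we build convex functions that compensate the curvature of the model. In \S\ref{ss:MA} and \S\ref{ss:caps}, we use them to bound the total volume of the shadows. The deletion is carried out in \S\ref{ss:proof}.

\subsection{Manifolds of bounded type and dominated measures}
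\label{ss:def}

\begin{definition}\label{d:type}
Let $a\ge1$ and $D\ge2$. A manifold $M$ of dimension $s$, together with finitely many functions on it, has \emph{type $(a,D)$} if
\[
M=\{z\in\RR^a: P_1(z)=\dots=P_{a-s}(z)=0,\ Q(z)\ne0\},
\]
the $dP_i$ are independent at every point of $M$, and each function has the form $P/Q$. Here $Q$, the $P_i$ and the numerators $P$ are real polynomials of degree at most $D$. Maps are treated through their components.
\end{definition}

Both $a$ and $D$ can be increased at will. The next two facts are checked in Appendix~\ref{a:type}.

\begin{itemize}
\item[(T1)] If $(M,x)$ has type $(a,D)$, with $x:M\to\RR^s$, then each fiber of $x$ contains at most $D^a$ regular points of $x$.
\item[(T2)] Each of the following operations turns type $(a,D)$ into type $(a,CaD)$:
\begin{itemize}
\item adjoining polynomials of degree at most $2a$ in the functions and in $z$;
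\item removing the zeros of one function and adjoining its inverse;
\item removing the critical points of one map $x:M\to\RR^s$ and adjoining the partial derivatives of all functions in the local coordinates $x$;
\item passing to the regular part of a common level set of some of the functions;
\item adjoining an \emph{exhaustion}, that is, a function $h\ge0$ with compact sublevel sets.
\end{itemize}
\end{itemize}

\begin{definition}
A family $(\mu_v)_{v\in\RR^s}$ of nonnegative measures on $\RR^s$ is \emph{$\Lambda$-dominated} if there is a convex $\Lambda$-Lipschitz function $\phi$ on $\RR^s$ with $\mu_v\le\partial_{vv}\phi$ for all $v$, in the sense of distributions.
\end{definition}

The constants add when families are added. If $(\mu_{v'})$ is $\Lambda$-dominated on a coordinate subspace, so is its product with Lebesgue measure on the other coordinates, $v'$ being the projection of $v$. Appendix~\ref{a:type} also proves the following.

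\begin{itemize}
\item[(D1)] If the families $\mu^i$ are $\Lambda$-dominated and $\int\chi\,d\mu_v\le\liminf_i\int\chi\,d\mu^i_v$ for all $v$ and all test functions $\chi\ge0$, then $\mu$ is $\Lambda$-dominated.
\item[(D2)] A measurable average of $\Lambda$-dominated families is $\Lambda$-dominated.
\end{itemize}

For $\alpha,v\in\RR^s$, we set $[\alpha]_v=\ip\alpha v^2/|\alpha|$ and $[0]_v=0$. By the Cauchy--Schwarz inequality, for sums as well as integrals,
\begin{equation}\label{CS}
\alpha=\int\alpha_\tau\ \text{ and }\ \int|\alpha_\tau|\le\kappa|\alpha|
\quad\Longrightarrow\quad[\alpha]_v\le\kappa\int[\alpha_\tau]_v .
\end{equation}
For a map $x$ into $\RR^s$, we set
\[
\Omega^x=dx_1\wedge\dots\wedge dx_s,\qquad
\Omega^x_v=\sum_i(-1)^{i-1}v_i\,dx_1\wedge\dots\wedge\widehat{dx_i}\wedge\dots\wedge dx_s ,
\]
so that $dx_i\wedge\Omega^x_v=v_i\Omega^x$. A form $\omega$ of top degree defines a measure $|\omega|$, and $x_*$ denotes the image of a measure by $x$. Where $x$ is a local diffeomorphism, $\nabla$ is the gradient in the coordinates $x$.

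\subsection{Domination of gradients, Hessians and normals}
\label{ss:dom}

For $1\le s\le a$, we consider three families of measures on $\RR^s$, each built from data of type $(a,D)$.
\begin{itemize}
\item[(G)] Here $\dim M=s$, the map $x:M\to\RR^s$ is a local diffeomorphism, $c,q:M\to\RR^p$, and
\[
\mu_v=x_*\Bigl(\mathbf 1_{\{|c|_\infty\le1,\ |q|_\infty\le1\}}\Bigl[\sum_m c_m\nabla q_m\Bigr]_v\,|\Omega^x|\Bigr).
\]
\item[(H)] Here $\dim M=s$, the maps $x,y:M\to\RR^s$ are such that $\sum y_i\,dx_i$ is closed, and
\[
\mu_v=x_*\bigl(\mathbf 1_{\{|y|_\infty\le1\}}\,|d\ip yv\wedge\Omega^x_v|\bigr).
\]
\item[(N)] Here $\dim M=s-1$, $x:M\to\RR^s$, and $\mu_v=x_*(\ip\nu v^2\,dA)$, where $\nu$ is a unit normal and $dA$ the induced area, on the set where $x$ is an immersion.
\end{itemize}
Let $\sG_s(a,D,p)$, $\sH_s(a,D)$ and $\sN_s(a,D)$ be the least constants in $[0,+\infty]$ that dominate all such families, with $\sG_0=\sH_0=0$.

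\begin{proposition}\label{p:dom}
For $1\le s\le k$, both $\sH_s(k,D)$ and $\sN_s(k,D)$ are at most
\[
\Lambda(k,D)=\exp\bigl(Ck^3(\log D+k\log2k)\bigr).
\]
\end{proposition}

The proof is an induction on $s$ through three lemmas. In them,
\[
D^+=(2a)^{c_0}D,\qquad\Delta=(D^+)^{c_0a},
\]
where $c_0$ is a large absolute constant. Each auxiliary manifold below is produced by a bounded number of operations from (T2), so its degree is at most $D^+$.

\begin{lemma}\label{l:H}
$\sH_s(a,D)\le\Delta\,\sG_s(a,D^+,s)$.
\end{lemma}

\begin{proof}
$\bullet$ Suppose first that $x$ is a local diffeomorphism. The matrix $H=\partial y/\partial x$ is symmetric and $d\ip yv\wedge\Omega^x_v=\ip{Hv}v\,\Omega^x$. At a given point, Gaussian elimination with complete pivoting gives $H=\sum_r \alpha_r\beta_r^{\mathsf T}/\pi_r$. Here $\pi_r$ is an entry of largest modulus of the current Schur complement, and $\alpha_r,\beta_r$ are its column and row. Since $|\alpha_r|,|\beta_r|\le\sqrt s\,|\pi_r|$,
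\[
|\ip{Hv}v|\le\frac{\sqrt s}2\sum_r\bigl([\alpha_r]_v+[\beta_r]_v\bigr).
\]
By the symmetry of $H$, each $\alpha_r$ and each $\beta_r$ has the form
\[
\nabla y_i-\sum_{l\in I}\bigl(H_{iJ}H_{IJ}^{-1}\bigr)_l\nabla y_l
\]
for some index sets $I,J$ and some $i\notin I$. The coefficients are at most $2^s$ in modulus, because all multipliers in the elimination are at most $1$. There are at most $s4^s$ triples $(I,J,i)$. Each gives a family of kind (G) on $\{\det H_{IJ}\ne0\}$, with $q=y$ and $c$ equal to the coefficients divided by $2^s$. Adding these families proves the bound.

$\bullet$ In general, we apply this to $(x+\varepsilon y,y)$ on the regular set of $x+\varepsilon y$. At a point where $(x,y)$ is not an immersion, the form $d\ip yv\wedge\Omega_v^x$ vanishes. At any other point, the Jacobian matrices $X,Y$ of $x,y$ satisfy $X^{\mathsf T}Y=Y^{\mathsf T}X$, whence
\[
(X+\mathrm iY)^*(X+\mathrm iY)=X^{\mathsf T}X+Y^{\mathsf T}Y\succ0 .
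\]
Thus $\det(X+\varepsilon Y)$ is a nonzero polynomial in $\varepsilon$, and the point is regular for all small $\varepsilon>0$. Fatou's lemma and (D1) give the result as $\varepsilon\to0$.
\end{proof}

To dominate (N), we need a convex function with a kink along a hypersurface. The distance function has this kink, but it also has concave creases. We remove them by taking the alternating sum of all critical values of the $\ell_1$ distance instead of the least one. Such sums are the Euler integrals of \cite{BG}. We handle them through a Lagrangian cycle, in the spirit of \cite{Fu}, parametrized by a smooth version of the normal map of \cite{Rob}.

\begin{lemma}\label{l:N}
$\sN_s(a,D)\le\Delta\bigl(1+\max_{r<s}\sH_r(a+s,D^+)\bigr)$.
\end{lemma}

\begin{proof}
$\bullet$ \emph{Reduction to a compact manifold.} Let $h$ be an exhaustion and $h_0$ a regular value of $h$. The manifold $\{(z,z_0): h(z)+z_0^2=h_0\}$ is compact, has no boundary, and covers $\{h<h_0\}$ twice. By (D1), letting $h_0\to\infty$, we may assume that $M$ is such a manifold, contained in $\RR^{a+1}$.

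$\bullet$ \emph{The cycle.} Fix smooth odd functions $\mathsf y,\mathsf w:\RR\to\RR$ as follows: $\mathsf y'>0$ on $(-1,1)$ and $\mathsf y=1$ on $[1,\infty)$; $\mathsf w=0$ on $[-1,1]$, $\mathsf w'>0$ on $(1,\infty)$, and $\mathsf w$ is unbounded. For $\eta\in\RR^s$, put $y_i=\mathsf y(\eta_i)$ and $w_i=\mathsf w(\eta_i)$, so that $w_i\,dy_i=0$. For a linear function $\ell$ on $\RR^{a+1}$, let
\[
\cL=\Bigl\{(z,\eta)\in M\times\RR^s:\ \sum_i y_i\,dx_i=d\ell\ \text{ on }T_zM\Bigr\}.
\]
In local coordinates $t$ on $M$, this set has the $s-1$ equations $E_l=\ip y{\partial_lx}-\partial_l\ell=0$. The map $\ell\mapsto d\ell$ is onto $T_z^*M$. By Sard's theorem, for almost every $\ell$ the $dE_l$ are therefore independent along $\cL$. We fix such an $\ell$. Then $\cL$ is a manifold of dimension $s$ without boundary.

We orient $\cL$ by calling an $s$-form $\omega$ positive when $dE_1\wedge\dots\wedge dE_{s-1}\wedge\omega$ is a positive multiple of $\Omega^t\wedge\Omega^\eta$. A change of the coordinates $t$ multiplies both sides by factors of the same sign, so the orientation is well defined.

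The map $\xi=x(z)+w$ from $\cL$ to $\RR^s$ is proper. The function $f=\ell+\ip yw$ satisfies $df=\sum y_i\,d\xi_i$ on $\cL$. Define a distribution $u$ on $\RR^s$ by $u(\chi)=\int_\cL\chi(\xi)f\,\Omega^\xi$. Two applications of Stokes' theorem give
\begin{equation}\label{stokes}
\partial_vu(\chi)=\int_\cL\chi(\xi)\ip yv\,\Omega^\xi,\qquad
\partial_{vv}u(\chi)=\int_\cL\chi(\xi)\,d\ip yv\wedge\Omega^\xi_v .
\end{equation}
At a point where some $|\eta_i|=1$, the vector $\partial/\partial\eta_i$ is tangent to $\cL$ and is annihilated by the differentials of $y$ and $\xi$. Both integrands vanish there. The rest of $\cL$ splits into $3^s$ open pieces, according to the set $S=\{i:|\eta_i|<1\}$ and the signs of the other $\eta_i$.

$\bullet$ \emph{Pieces with $\#S<s$.} In the variables $(z,y_S,w_{S^c})$, such a piece is the product of an open orthant with a manifold $B$ of dimension $\#S$, formed of pairs $(z,y_S)$. The $y_i$ with $i\notin S$ are constant, so $\sum_{i\in S}y_i\,dx_i$ is exact on $B$. Cover $M$ by at most $2^{a+1}$ open sets, on each of which $s-1$ ambient coordinates serve as $t$. Over each of them, $B$ is the part $\{|y_S|_\infty<1\}$ of the regular zero set of the $E_l$, which has type $(a+s,D^+)$. On the piece,
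\[
|\Omega^\xi|=|\Omega^{x_S}|\otimes dw_{S^c},\qquad
|d\ip yv\wedge\Omega^\xi_v|=|d\ip{y_S}{v_S}\wedge\Omega^{x_S}_{v_S}|\otimes dw_{S^c},
\]
the second measure being zero when $S$ is empty. By (T1), the contribution of the piece to $\partial_vu$ has a density bounded by $2^{a+1}(D^+)^{a+s}\sqrt s\,|v|$. Its contribution to $\partial_{vv}u$ is bounded in absolute value by a family dominated with constant $2^{a+1}\sH_{\#S}(a+s,D^+)$.

$\bullet$ \emph{The piece with $\#S=s$.} Here $\xi=x(z)$, so $\Omega^\xi=0$ and there is no contribution to $\partial_vu$. Hence $u$ is a Lipschitz function. Define $\mathbf n$ by $\ip{\mathbf n}v=\det(v,\partial_1x,\dots,\partial_{s-1}x)$. Then $\Omega^\xi_v=\ip{\mathbf n}v\,\Omega^t$, which vanishes where $x$ is not an immersion. Elsewhere, put $\nu=\mathbf n/|\mathbf n|$. The vectors $y$ above $z$ form a possibly empty segment parallel to $\nu$, parametrized by $r=\ip y\nu$. Its length $\lambda_\ell(z)$ satisfies $\liminf_{\ell\to0}\lambda_\ell(z)\ge2$. We compute
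\begin{align*}
d\ip yv\wedge\Omega^\xi_v&=\ip\nu v^2\,|\mathbf n|\,dr\wedge\Omega^t\quad\text{on }\cL,\\
dE_1\wedge\dots\wedge dE_{s-1}\wedge dr\wedge\Omega^t&=(-1)^{s-1}|\mathbf n|\,\Omega^t\wedge\Omega^y .
\end{align*}
As $\Omega^y$ is a positive multiple of $\Omega^\eta$ on this piece, its contribution to $\partial_{vv}u$ is $(-1)^{s-1}x_*(\lambda_\ell\ip\nu v^2dA)$.

$\bullet$ Let $\phi$ be the sum of the convex functions that dominate the other pieces. Then
\[
\partial_{vv}\bigl((-1)^{s-1}u+\phi\bigr)\ge x_*(\lambda_\ell\ip\nu v^2dA)\ge0 .
\]
So $(-1)^{s-1}u+\phi$ is convex, and its Lipschitz constant obeys the stated bound. We let $\ell\to0$ and apply Fatou's lemma and (D1).
\end{proof}

\begin{lemma}\label{l:G}
$\sG_s(a,D,p)\le p^{c_0}\Delta\bigl(\sN_s(a,D^+)+\sG_{s-1}(a,D^+,2p)\bigr)$.
\end{lemma}

\begin{proof}
Put $f=(c,q)$ and $\alpha=\sum c_m\nabla q_m$. By (T1), at the price of a factor $D^a$, it is enough to bound $[\alpha(z)]_v$ by the value at $x(z)$ of a dominated density. We must do so whenever $|f(z)|_\infty\le1$, $\alpha(z)\ne0$, and $x(z)$ lies outside a null set.

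$\bullet$ \emph{Splitting.} Choose a component $b$ of $f$ and an index $i$ that maximize $|\partial_ib(z)|$. We treat the $2ps$ choices separately, and assume $i=s$. Write $x=(x',x_s)$ and $v=(v',v_s)$. On $\{\partial_sb\ne0\}$, the pair $(x',b)$ is a system of local coordinates. In this system, a dot denotes $\partial/\partial b$ and $\nabla'$ the gradient in $x'$. We have
\begin{equation}\label{split}
\sum_m c_m\,dq_m=\rho\,db+\sum_{l<s}\beta_l\,dx_l,\qquad
\rho=\sum_m c_m\dot q_m,\quad\beta=\sum_m c_m\nabla'q_m .
\end{equation}
At $z$, maximality gives $|\dot f|_\infty\le1$, $|\rho|\le p$ and $|\rho\nabla b|\le\sqrt s\,|\rho\,\partial_sb|\le\sqrt s\,|\alpha|$. Thus $|\rho\nabla b|+|\beta|\le3\sqrt s\,|\alpha|$, and \eqref{CS} yields
\[
[\alpha]_v\le3\sqrt s\,\bigl(p[\nabla b]_v+[\beta]_{v'}\bigr)\quad\text{at }z .
\]
By the coarea formula, $x_*(\mathbf 1_{\{|b|\le1\}}[\nabla b]_v|\Omega^x|)$ is the integral over $\tau\in[-1,1]$ of the families (N) of the level sets $\{b=\tau\}$. By (D2), it is dominated with constant $2\sN_s(a,D^+)$. It remains to treat $[\beta(z)]_{v'}$ when $s\ge2$ and $\beta(z)\ne0$.

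$\bullet$ \emph{Moving along a curve.} Restrict the manifold to $\{\partial_sb\neq0,\ \beta\ne0\}$, let $h$ be an exhaustion of it, and put
\[
\sigma=|f|^2+|\dot f|^2,\qquad\lambda=\ip{\dot\beta}\beta/|\beta|^2 .
\]
Choose a regular value $\sigma_0\in(4p,5p)$ of $\sigma$, regular values $\pm\lambda_0$ of $\lambda$ with $0<\lambda_0<1/(2\sqrt{5p})$, and a regular value $h_0$ of $h$. Our bound will not depend on $h_0$, so by (D1) we may consider only points with $h(z)<h_0$. Note that $\sigma(z)\le4p$.

Pick $\epsilon=\pm1$ with $\epsilon\lambda(z)\le0$. Follow the vector field $\epsilon\,\partial/\partial b$ from $z$, up to the first point $z^*$ where $\sigma=\sigma_0$, $h=h_0$ or $\epsilon\lambda=\lambda_0$. Until then, the path stays in a compact set and $|b|\le\sqrt{5p}$. So $z^*$ is reached in time at most $2\sqrt{5p}$. Along the path, $x'$ is constant and $\log|\beta|$ has derivative at most $\lambda_0$, whence $|\beta|\le3|\beta(z)|$. By (T1) for the map $(x',\beta_l)$, the function $\beta_l$ takes almost every value at most $(D^+)^a$ times on the path. Therefore $\int|\dot\beta|\,|db|\le6s(D^+)^a|\beta(z)|$, and \eqref{CS} gives
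\begin{equation}\label{path}
[\beta(z)]_{v'}\le\bigl(3+6s(D^+)^a\bigr)\Bigl([\beta(z^*)]_{v'}+\int[\dot\beta]_{v'}\,|db|\Bigr).
\end{equation}

$\bullet$ \emph{Lowering the dimension.} Along the path, $\rho$ and all components of $f$ and $\dot f$ are at most $5p$ in modulus. Dividing them by $5p$ brings them within the bounds of (G), at the price of a factor $25p^2$.

The point $z^*$ lies on one of the four manifolds $\{\sigma=\sigma_0\}$, $\{h=h_0\}$, $\{\lambda=\pm\lambda_0\}$, of dimension $s-1$. For $x'(z)$ outside a null set, $x'$ restricted to that manifold is a local diffeomorphism at $z^*$. Restricting \eqref{split} shows that $\beta=\sum c_m\nabla q_m-\rho\nabla b$, with the gradients now taken on that manifold. So $[\beta(z^*)]_{v'}$ is bounded through the densities at $x'(z)$ of four families (G) in dimension $s-1$, each with $p+1$ terms.

On the manifold $\{b=\tau\}$, the map $x'$ is a local diffeomorphism and
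\[
\dot\beta=\sum_m\dot c_m\nabla'q_m+\sum_m c_m\nabla'\dot q_m .
\]
This defines a family (G) in dimension $s-1$ with $2p$ terms. The integral in \eqref{path} is bounded through the integral of these densities over $|\tau|\le\sqrt{5p}$, to which (D2) applies. The factors collected along the way are at most $p^{c_0}\Delta$ in total.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:dom}]
We substitute the three lemmas into one another. Every chain of substitutions reaches dimension $0$ in at most $3k$ steps. Along a chain, $a\le k+k^2$, $p\le k2^k$, and the degree is at most $(4k^2)^{3c_0k}D$. Each step is linear in the constants of the next one, with a factor at most $\exp\bigl(Ck^2(\log D+k\log2k)\bigr)$. Multiplying these factors gives the bound.
\end{proof}

\subsection{A B\'ezout-type inequality for convex functions}
\label{ss:MA}

The gradient of a $1$-Lipschitz convex function covers almost every point of the unit ball at most once. The next result bounds the corresponding mass when an arbitrary convex function is composed with an algebraic map.

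\begin{proposition}\label{p:MA}
Let $(M,\theta)$ have type $(k,D)$, with $\dim M=s$ and $\theta:M\to\RR^n$. Suppose that $s$ components of $\theta$ form a local diffeomorphism $x:M\to\RR^s$. For every $\kappa\ge1$ and every smooth convex $1$-Lipschitz function $R$ on $\RR^n$,
\[
\int_{\{|\partial\theta/\partial x|\le\kappa\}}\bigl|\det\nabla^2(R\circ\theta)\bigr|\,|\Omega^x|
\le\exp\bigl(Ck^5(\log D+k\log2k)+Ck^2\log(n\kappa)\bigr).
\]
\end{proposition}

\begin{proof}
For fixed $k$ and $n$, let $I_s(D,\kappa)$ be the supremum of the left side. When $s=0$ it counts points, so $I_0\le D^k$. Let $s\ge1$ and $D^+=(2k)^{c_0}D$. Take an exhaustion $h$ and $\varepsilon>0$, and set
\[
X=\{|\partial\theta/\partial x|^2+\varepsilon h\le\rho\},
\]
where $\rho\in(2\kappa^2,3\kappa^2)$ is a regular value. This is a compact manifold with boundary, and it contains the part of the domain of integration where $h\le1/\varepsilon$. We bound the integral over $X$ independently of $\varepsilon$.

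$\bullet$ \emph{Convexification.} Apply Proposition~\ref{p:dom} to the families (H) with $y=\nabla\theta_l/(2\kappa)$, for $l=1,\dots,n$. With $\Lambda=\Lambda(k,D^+)$, we get a convex $2\kappa n\Lambda$-Lipschitz function whose second derivative in direction $v$ is at least $\sum_l|\ip{\nabla^2\theta_l\,v}v|$ on every coordinate patch of a neighborhood of $X$. Mollify it and add $\sqrt{1+|x|^2}$. As $X$ is compact, a fine enough mollification gives a smooth convex $\phi$, with Lipschitz constant at most $2\kappa n\Lambda+1$, such that
\[
\ip{\nabla^2\phi\,v}v>\sum_l|\ip{\nabla^2\theta_l\,v}v|\quad\text{on }X,\ \text{for all }v\ne0 .
\]
The chain rule and the convexity of $R$ give $\nabla^2(R\circ\theta)\succ-\nabla^2\phi$. Hence $f=R\circ\theta+2\phi\circ x$ satisfies $\nabla^2f\succ\pm\nabla^2(R\circ\theta)$, and so $|\det\nabla^2(R\circ\theta)|\le\det\nabla^2f$. Moreover $|\nabla f|\le U=8\kappa n\Lambda$. By the area formula, the integral over $X$ is at most
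\begin{equation}\label{area}
\int_{[-U,U]^s}\#\{z\in X:\nabla f(z)=u\}\,du .
\end{equation}

$\bullet$ \emph{Passing to the boundary.} By Sard's theorem, for almost every $u$, Morse's formula \eqref{morse} applies on $X$ both to $f-\ip ux$ and to $-\ip ux$. All interior critical points of the first function are minima, and the second has none. Subtracting the two formulas, we see that the count in \eqref{area} is at most the total number of critical points of the two functions restricted to $\partial X$.

At a point of $\partial X$, let $i$ index a largest component of the normal to $x(\partial X)$. The other $s-1$ components $x'$ of $x$ are local coordinates on $\partial X$, with $|\partial\theta/\partial x'|\le2\sqrt s\,\kappa$. Fix $i$ and $u_i$. Both $f-u_ix_i$ and $-u_ix_i$ have the form $\widetilde R\circ\theta$, with $\widetilde R$ smooth, convex and $2U$-Lipschitz. The critical points in question solve $\nabla_{x'}(\widetilde R\circ\theta)=u'$, where $u'$ collects the other components of $u$. We integrate over $u'$ by the area formula, then over $u_i$, and sum over $i$. This gives
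\[
I_s(D,\kappa)\le2s(2U)^s\,I_{s-1}(D^+,2\sqrt s\,\kappa).
\]
We iterate at most $k$ times. Throughout, $\log U\le\log(n\kappa)+Ck^3(\log D+k\log2k)$ in terms of the initial $D$ and $\kappa$, and the bound follows.
\end{proof}

\subsection{Shadows of successive caps}
\label{ss:caps}

\begin{proposition}\label{p:caps}
Let $(M,\theta)$ have type $(k,D)$, with $k\le n$ and $\dim M=s$. Suppose that $\theta:M\to\RR^n$ is an embedding whose image $\Sigma$ is invariant under positive dilations. For $\xi\in\Sigma$, let $\Pi_\xi$ be the orthogonal projection onto the tangent space of $\Sigma$ at $\xi$. Let $\xi_i\in\Sigma$ and $t_i\in\RR$, and let $A_i$ be convex sets with
\[
A_i\subset\{y:\ |y|\le\varrho,\ \ip y{\xi_i}>t_i,\ \ip y{\xi_l}\le t_l\text{ for all }l<i\}.
\]
Then
\[
\sum_i\vol_s(\Pi_{\xi_i}A_i)\le\varrho^s\exp\bigl(Ck^6\log(2nD)\bigr).
\]
\end{proposition}

\begin{proof}
By approximation from inside, we may assume that the $A_i$ are compact and finite in number. Choose numbers $\lambda_i>0$ from the last index to the first, each so large that on $A_i$ the maximum
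\[
\varphi(y)=\max_l\lambda_l\bigl(\ip y{\xi_l}-t_l\bigr)
\]
is attained at $l=i$. We may also ensure that the points $\lambda_i\xi_i=\theta(z_i)$ are distinct. The convex function $R(\xi)=\max_{|y|\le\varrho}\bigl(\ip y\xi-\varphi(y)\bigr)$ is $\varrho$-Lipschitz, and $A_i\subset\partial R(\theta(z_i))$.

For each $i$, choose $s$ components $x$ of $\theta$ whose Jacobian at $z_i$ has largest modulus. There are at most $n^s$ choices, and we consider the indices $i$ that share one of them. By Cramer's rule, the entries of $J_i=(\partial\theta/\partial x)(z_i)$ lie in $[-1,1]$. This matrix contains an identity block, and its range is the tangent space at $\xi_i$. Thus $\vol_s(\Pi_{\xi_i}A_i)\le\vol_s(J_i^{\mathsf T}A_i)$.

If $u$ is interior to $J_i^{\mathsf T}A_i$, the subgradient inequality shows that $R\circ\theta-\ip ux$ has a strict local minimum at $z_i$. Let $W_i$ be disjoint compact neighborhoods of the $z_i$ on which $x$ is regular and $|\partial\theta/\partial x|\le2n$. Let $R_\varepsilon$ be mollifications of $R$. By uniform convergence, $u\in\nabla(R_\varepsilon\circ\theta)(W_i)$ for all small $\varepsilon$. Fatou's lemma and the area formula give
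\[
\sum_i\vol_s(J_i^{\mathsf T}A_i)\le\liminf_{\varepsilon\to0}\int_{\bigcup W_i}\bigl|\det\nabla^2(R_\varepsilon\circ\theta)\bigr|\,|\Omega^x| .
\]
We apply Proposition~\ref{p:MA} to $R_\varepsilon/\varrho$ on the regular set of $x$, with $\kappa=2n$.
\end{proof}

\subsection{Proof of Theorems~\ref{t:main} and~\ref{t:var}}
\label{ss:proof}

Both theorems follow from one statement. Its proof imitates the familiar deletion of vertices of low degree from a graph.

\begin{proposition}\label{p:norm}
Let finitely many pairs $(M_j,\psi_j)$ have types $(k_j,D_j)$, with $\psi_j:M_j\to\RR^n$, and let real numbers $L_j$ satisfy $\sum_je^{-L_j}\le1$. There is a norm $R$ on $\RR^n$ such that, for all $j$,
\[
\cost_R\le2L_j+Ck_j^6\log(2nD_j)\quad\text{on the closure of }\RR\,\psi_j(M_j).
\]
\end{proposition}

\begin{proof}
The dual ball of $R$ will lie in the Euclidean ball of radius $\varrho=2\sqrt n$, so that $\cost_R\le5n$ everywhere. We may therefore discard the indices with $k_j\ge n$.

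$\bullet$ \emph{Embedding.} Fix $\varepsilon>0$ and define, for $t\ne0$ and $z\in M_j$,
\[
\theta_j(t,z)=t\,\bigl(\psi_j(z),\varepsilon z,\varepsilon,0,\dots,0\bigr)\in\RR^{2n}.
\]
This is an embedding of type $(k_j+1,CD_j)$. Let $\Sigma^j$ be its image, $s_j$ its dimension, and $\Pi^j_\xi$ the projections onto its tangent spaces. Let $V_j$ be the bound given by Proposition~\ref{p:caps}. It does not depend on $\varepsilon$, and $\log V_j\le Ck_j^6\log(2nD_j)$. Put $\tau_j=e^{-L_j}/(8V_j)$.

$\bullet$ \emph{Deletion.} A cap $A=\{y\in B:\ip y\xi>t\}$ of a convex set $B$, with $t>0$, is called \emph{light} if, for some $j$,
\[
\xi\in\Sigma^j\quad\text{and}\quad\gamma(A)<\tau_j\vol_{s_j}(\Pi^j_\xi A).
\]
We start from the ball $B_0$ of radius $\varrho$ in $\RR^{2n}$, which has $\gamma(B_0)\ge1/2$ by Markov's inequality. As long as $B_i$ has light caps, we choose one whose Gaussian measure is at least half the supremum over light caps, and we remove it and its opposite to get $B_{i+1}$. The caps chosen for a given $j$ satisfy the hypothesis of Proposition~\ref{p:caps}. The total measure removed is thus at most $2\sum_j\tau_jV_j\le1/4$. So $B=\bigcap_iB_i$ is a symmetric convex body with $\gamma(B)\ge1/4$.

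The body $B$ has no light cap. This is clear if the process stops. Otherwise, a light cap $A$ of $B$ would have $\gamma(A)>0$, and the same halfspace would cut a light cap from $B_i$ for all large $i$. Each late step would then remove measure at least $\gamma(A)/2$, which is impossible.

$\bullet$ \emph{The faces of $B$.} Let $R_B$ be the support function of $B$. Take $\xi\in\Sigma^j$, with tangent space $T$, and let $A$ be the cap at a level $0<t<R_B(\xi)$. For $u\in T$, put $A_u=\{y\in T^\perp:u+y\in A\}$. Since $A$ is not light,
\[
\int_{\Pi^j_\xi A}(2\pi)^{-s_j/2}e^{-|u|^2/2}\gamma_{T^\perp}(A_u)\,du=\gamma(A)\ge\tau_j\vol_{s_j}(\Pi^j_\xi A)>0 .
\]
Hence some $u$ satisfies $e^{-|u|^2/2}\gamma_{T^\perp}(A_u)\ge\tau_j$. Talagrand's inequality \eqref{tal} in $T^\perp$ gives
\[
\EE\dist(g,A)^2\le s_j+|u|^2+2\log\frac1{\gamma_{T^\perp}(A_u)}\le s_j+2\log\frac1{\tau_j}.
\]
As $t\uparrow R_B(\xi)$, the closures of the caps decrease to $\partial R_B(\xi)$. By monotone convergence,
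\begin{equation}\label{face}
\cost_{R_B}(\xi)\le s_j+2L_j+2\log(8V_j).
\end{equation}

$\bullet$ \emph{The limit.} Along a sequence $\varepsilon\to0$, the bodies $B$ converge in Hausdorff distance to a symmetric convex body $B_*$ with $\gamma(B_*)\ge1/4$. Cluster points of subgradients of $R_B$ at $\theta_j(1,z)$ are subgradients of $R_{B_*}$ at $(\psi_j(z),0)$. By Fatou's lemma, \eqref{face} holds for $R_{B_*}$ at that point. Let $R(x)=R_{B_*}(x,0)$. Subgradients of $R_{B_*}$ project to subgradients of $R$, and projection decreases distances, so \eqref{face} holds for $R$ at $\psi_j(z)$. It extends to the closed cone by the properties of $\cost_R$ noted in \S\ref{ss:cost}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
For each $K$ with $F(K)<+\infty$, the restriction of $\psi$ to the vectors supported in $K$ has type $(\#K+1,D+1)$. We apply Proposition~\ref{p:norm} with $L_K=F(K)$.
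\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:var}]
If $k\ge n$, the Euclidean norm will do. Otherwise, take the Kronecker parametrization $W/P'$ of each component (Appendix~\ref{a:known}). As a real manifold, $\{P=0,\ P'\ne0\}$ with the map $\operatorname{Re}(W\overline{P'})/|P'|^2$ has type $(2k+2,2D)$. The closure of its image contains all real points of the component. There are at most $D$ components, and we apply Proposition~\ref{p:norm} with $L_j=\log D$.
\end{proof}

\section{Hidden convexity and variational formulations}
\label{s:cons}

In \S\ref{ss:dc}, we apply Proposition~\ref{p:dom} to semialgebraic functions. In \S\ref{ss:rec}, we turn Theorem~\ref{t:main} into recovery guarantees. In \S\ref{ss:low}, we show that the logarithm of the degree cannot be avoided.

\subsection{Hidden convexity in Lipschitz semialgebraic functions}
\label{ss:dc}

Differences of convex functions include the $C^2$ functions and are stable under composition \cite{Har}. This does not cover Lipschitz semialgebraic functions, whose second derivatives may blow up along singular sets. We have not found the next statement in the literature.

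\begin{theorem}\label{t:dc}
Every Lipschitz semialgebraic function $f:\RR^k\to\RR$ is a difference of two Lipschitz convex functions.
\end{theorem}

\begin{proof}
Let $f$ be $1$-Lipschitz. We use standard semialgebraic facts \cite{BCR}. The graph of $f$ lies in the zero set of a squarefree polynomial $P(x,t)\not\equiv0$. There is a squarefree polynomial $Q(x)\not\equiv0$ such that, off $Z=\{Q=0\}$, the function $f$ is smooth and $\partial_tP(x,f(x))\ne0$. Outside a subset of $Z$ of dimension at most $k-2$, we have $\nabla Q\ne0$ and $f|_Z$ is differentiable. Call such points of $Z$ good.

Fix a unit vector $v$. Almost every line parallel to $v$ meets $Z$ finitely often, transversally and at good points. On such a line, the derivative of $f$ is bounded and piecewise monotone. At a good point $x$ with normal $\nu$, take a smooth curve $z$ in $Z$ with $z(0)=x$ and $z'(0)=v-\ip\nu v\nu$. Then
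\[
|f(x+\tau v)-f(z(\tau))|\le|\tau\ip\nu v|+o(\tau).
\]
Since $f\circ z$ is differentiable at $0$, the derivative of $f$ along the line jumps by at most $2|\ip\nu v|$ at $x$. Integration over the lines gives
\[
|\partial_{vv}f|\le|\ip{\nabla^2f\,v}v|\,dx+2\ip\nu v^2\,dA|_Z .
\]
The first term is bounded by the family (H) on $\{P=0,\ \partial_tP\ne0\}$ with $y=-\nabla_xP/\partial_tP$. The second is twice the family (N) of $\{Q=0,\ \nabla Q\ne0\}$. By Proposition~\ref{p:dom}, a Lipschitz convex function $\phi$ dominates their sum. Then $f+\phi$ is convex, and $f=(f+\phi)-\phi$.
\end{proof}

In particular, let $f$ be even, $0$-homogeneous and semialgebraic, and Lipschitz on the Euclidean sphere. Then $f(x)=R_1(x)/|x|-R_2(x)/|x|$ for two norms $R_1,R_2$ and all $x\ne0$. To see this, decompose $|x|f(x)$, pass to the recession functions of the two convex parts, take their even parts, and add $|x|$ to both.

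\subsection{Variational formulations for recovery and denoising}
\label{ss:rec}

The passage from the Gaussian cost to the two statements below is standard \cite{CRPW,Tro,OH}.

\begin{proposition}\label{p:rec}
Let $R$ be the norm of Theorem~\ref{t:main}. Fix $K$ with $F(K)<+\infty$ and $x\in\Sigma_K$, and let $m_K$ be the bound on $\cost_R(x)$ in that theorem.
\begin{itemize}
\item[(i)] Let $A$ be an $m\times n$ standard Gaussian matrix, with $m\ge9m_K+1$. With probability at least $1-e^{-(m-1)/18}$, the vector $x$ is the unique solution of
\[
\min\{R(x'): Ax'=Ax\}.
\]
On the same event, if $|b-Ax|\le\eta$, every solution $\hat x$ of $\min\{R(x'):|Ax'-b|\le\eta\}$ satisfies $|\hat x-x|\le6\eta/\sqrt{m-1}$.
\item[(ii)] Let $x_0\in\RR^n$ and $\sigma>0$. The minimizer $\hat x$ of $\frac12|x_0+\sigma g-x'|^2+\sigma R(x')$ over $x'$ satisfies
\[
\EE|\hat x-x_0|^2\le|x-x_0|^2+\sigma^2m_K .
\]
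\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $S$ be the set of unit vectors $u$ such that $R(x+tu)\le R(x)$ for some $t>0$. If $S$ is empty, there is nothing to prove. For $u\in S$ and $y\in\partial R(x)$, we have $\ip yu\le0$, hence $\ip gu\le|g-y|$. Thus $\EE\sup_{u\in S}\ip gu\le\sqrt{m_K}$. Inequality \eqref{gordon} with $t=\sqrt{m-1}/3$ gives $\inf_{u\in S}|Au|\ge\sqrt{m-1}/3$ with the stated probability. Both claims follow, since $R(\hat x)\le R(x)$ and $|A(\hat x-x)|\le2\eta$.

(ii) Let $y\in\partial R(x)$. Optimality and the monotonicity of $\partial R$ give
\[
2\ip{\hat x-x_0}{\hat x-x}\le2\sigma\ip{g-y}{\hat x-x}\le\sigma^2|g-y|^2+|\hat x-x|^2 .
\]
The left side equals $|\hat x-x_0|^2+|\hat x-x|^2-|x-x_0|^2$. We minimize over $y$ and take expectations.
\end{proof}

We give three illustrations, none of which needs a nondegeneracy assumption.
\begin{itemize}
\item Let $a:\RR\to\RR^n$ be any polynomial curve of degree $D$. One norm recovers any fixed sum $\sum_{i\le r}c_i\,a(t_i)$ from $O(r^6\log(2nD))$ measurements, with no separation between the $t_i$.
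\item Consider tensors in $(\RR^p)^{\otimes q}$, with $p,q\ge2$, of border rank at most $r$, transformed by any fixed linear map of the tensor space. One norm recovers any fixed such tensor from $O((pqr)^6q\log p)$ measurements. The bounds for the convex relaxations in \cite{MHWG} are exponential in $q$, even without the linear map.
\item A polynomial map on $\RR^k$ computed with $s$ multiplications has degree at most $2^s$. Any fixed output is recovered from $O(k^6(s+\log2n))$ measurements.
\end{itemize}

\subsection{A lower bound for all convex regularizers}
\label{ss:low}

\begin{proposition}
Let $k,r\ge1$, $D=2^r$ and $n=k\log_2D$. There is a polynomial map $\psi:\RR^k\to\RR^n$ of degree at most $D$ with the following property. For every convex $R:\RR^n\to\RR$, there is $x\in\psi(\RR^k)$ such that, for a Gaussian matrix $A$ with $m\le\frac12k\log_2D$ rows, $x$ fails with probability at least $1/2$ to be the unique minimizer of $R$ on $\{x':Ax'=Ax\}$.
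\end{proposition}

\begin{proof}
By interpolation, some curve $a:\RR\to\RR^r$ of degree less than $D$ visits every point of $\{-1,1\}^r$. The image of $\psi(z)=(a(z_1),\dots,a(z_k))$ then contains $\{-1,1\}^n$. Let $x$ maximize $R$ over these vertices, hence over $[-1,1]^n$. Uniqueness fails as soon as $\ker A$ contains a nonzero vector of the orthant that points from $x$ into the cube. This happens when $0$ is in the convex hull of the $n$ columns of $A$, taken with suitable fixed signs. By Wendel's formula (Appendix~\ref{a:known}), that event has probability at least $1/2$ when $n\ge2m$.
\end{proof}

For fixed $k$, the order $\log D$ in Theorem~\ref{t:main} is therefore optimal. No bound in terms of $k$ alone can hold, even for polynomial curves.

\section{Con\-clu\-sion}
\label{s:concl}

The hidden convexity found in \cite{CDL} concerns the values of a function of the support on a sphere. We have established a hidden convexity at the level of subdifferentials, which is what recovery requires, and we have shown that it survives every polynomial transformation of the parameters. The number of Gaussian measurements is linear in the code length of the support, polynomial in its size, and logarithmic in the degree and the ambient dimension, whatever the singularities of the model.

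Three limitations remain. The exponent $6$ is probably not optimal: our lower bound is linear in $k$, and dedicated norms do better on many specific models. Recovery holds for each fixed vector with high probability, and we do not prove that one matrix serves all vectors of the model at once. Finally, the norm results from a limiting procedure, and we give no algorithm to evaluate it.

\appendix

\section{Background results}
\label{a:known}

\paragraph{Talagrand's inequality.} The Gaussian transportation inequality \cite{Tal}, applied to $\gamma$ conditioned on a set $A$ with $\gamma(A)>0$, gives
\begin{equation}\label{tal}
\EE\dist(g,A)^2\le2\log(1/\gamma(A)).
\end{equation}

\paragraph{Gordon's inequality.} Let $S$ be a nonempty subset of the unit sphere of $\RR^n$, and $A$ an $m\times n$ standard Gaussian matrix. For $t>0$, with probability at least $1-e^{-t^2/2}$, we have \cite{Gor,Tro}
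\begin{equation}\label{gordon}
\inf_{u\in S}|Au|\ge\sqrt{m-1}-\EE\sup_{u\in S}\ip gu-t .
\end{equation}

\paragraph{Morse's formula.} Let $f$ be a smooth function on a compact manifold $X$ with boundary. Suppose that $df\ne0$ on $\partial X$, and that $f$ and $f|_{\partial X}$ have only nondegenerate critical points. Then the Euler characteristic of $X$ equals \cite{Mor}
\begin{equation}\label{morse}
\sum_{df(z)=0}(-1)^{\operatorname{ind}_zf}+\sum_{z}(-1)^{\operatorname{ind}_z(f|_{\partial X})},
\end{equation}
where the second sum runs over the critical points of $f|_{\partial X}$ at which $f$ increases inward.

\paragraph{Kronecker's parametrization.} Let $Z\subset\CC^n$ be irreducible, of dimension $r<n$ and degree $D$. There are a polynomial $P$ on $\CC^{r+1}$ and a polynomial map $W:\CC^{r+1}\to\CC^n$, both of total degree at most $D$, such that $W/P'$ maps $\{P=0,\ P'\ne0\}$ onto a nonempty Zariski open subset of $Z$ \cite{DL}. Here $P'$ is the derivative in the last variable. That subset is dense in $Z$ for the Euclidean topology.

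\paragraph{Wendel's formula.} The convex hull of $n$ independent standard Gaussian vectors of $\RR^m$ avoids $0$ with probability $2^{1-n}\sum_{i<m}\binom{n-1}i$ \cite{Wen}.

\section{Material on types and on dominated measures}
\label{a:type}

\begin{proof}[Proof of {\rm(T1)} and {\rm(T2)}]
A regular point of a fiber is a nondegenerate solution of $a$ polynomial equations of degree at most $D$ in $a$ unknowns. B\'ezout's theorem gives (T1).

For (T2), polynomial expressions take the common denominator $Q^{2a}$. To invert $P/Q$, replace $Q$ by $PQ$. Cramer's rule gives
\[
\frac{\partial f}{\partial x_i}=\frac{\det(dP_1,\dots,dP_{a-s},dx_1,\dots,df,\dots,dx_s)}{\det(dP_1,\dots,dP_{a-s},dx_1,\dots,dx_i,\dots,dx_s)} .
\]
Once the last $s$ rows are multiplied by $Q^2$, both determinants are polynomials of degree at most $2aD$. The lower one is the same for all $f$ and $i$, and we multiply $Q$ by it. For a level set, we add equations of the form $P-\tau Q=0$ and multiply $Q$ by the Gram determinant of the gradients of all the equations, which has degree at most $2aD$. Finally, $h=|z|^2+Q^{-2}$ is an exhaustion.
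\end{proof}

\begin{proof}[Proof of {\rm(D1)} and {\rm(D2)}]
The set $\Phi$ of convex $\Lambda$-Lipschitz functions vanishing at $0$ is convex, and compact for locally uniform convergence. Given finitely many pairs $(\chi_l,v_l)$, with $\chi_l\ge0$ test functions, consider the vectors $(r_l)$ such that some $\phi\in\Phi$ satisfies $r_l\le\int\phi\,\partial_{v_lv_l}\chi_l$ for all $l$. They form a closed convex set, stable under decreasing coordinates. In both (D1) and (D2), this set therefore contains $(\int\chi_l\,d\mu_{v_l})_l$, where $\mu$ is the limit family or the average. By compactness, a single $\phi\in\Phi$ satisfies the inequalities for all pairs $(\chi,v)$.
\end{proof}

\end{document}
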